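# Learning Bayesian Networks: The Necessity of Parameter Independence and the Prior Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman, Geiger, and Chickering derived the BDe metric from event equivalence and parameter modularity, together with two assumptions of convenience: parameter independence and Dirichlet priors. Later characterizations remove the second assumption, but keep the first. We derive both from a requirement that we call *closure*: given a network structure and any complete database, the user's beliefs about the next case must form a Bayesian network with that structure. For priors with positive continuous densities, on a domain to which five variables may be added, event equivalence, modularity, and closure force the BDe prior. We also show that a hierarchical log-linear model admits a closed prior of full support if and only if it is a Bayesian-network model.

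## 1 Introduction

A Bayesian network plays two roles in learning. It is a hypothesis about the long-run fractions that generate the data, and it is a representation of what a person believes about the next case. The method of Heckerman, Geiger, and Chickering (1994), herein HGC, relies on both roles. It scores hypotheses about long-run fractions, but it takes in and returns networks that describe the next case.

The two roles need not agree. Beliefs about the next case are an average over the unknown fractions, and averaging can destroy conditional independence. A user who is certain of a structure may therefore hold beliefs that no network with that structure represents. We say that a prior is *closed* if this never happens, whatever the database.

HGC obtain closure by assuming that all parameters are independent. They further assume that the parameters are Dirichlet. Combining these assumptions with event equivalence and parameter modularity, they find that all prior knowledge about parameters reduces to one prior network and one equivalent sample size. They regard this conclusion as too restrictive, because a user may know more about some variables than about others.

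The Dirichlet assumption was later shown to be redundant (Geiger and Heckerman, 1997). This leaves parameter independence as the apparent source of the restriction. It is natural to hope that dependent parameters would let us encode richer knowledge and still learn networks.

In this paper, we show that they do not. Event equivalence, modularity, and closure imply parameter independence, Dirichlet priors, and a single equivalent sample size (Theorem 1). We assume no independence among parameters, no conjugacy, and no factorization of the score. Closure also constrains the choice of model: among hierarchical log-linear models, including all undirected graphical models, only those that are Bayesian networks can have it (Theorem 2).

## 2 Networks, Priors, and Notation

Every variable has finitely many states, and at least two. A *structure* $S$ is a directed acyclic graph on a set of variables. Node $i$ has parents $\Pi_i$ and *family* $\Pi_i\cup\{i\}$. The parameter $\theta_{ijk}$ is the long-run fraction of cases with $x_i=k$ among those with $\Pi_i=j$. We call $(\theta_{ijk})_k$ a *row*, and write $\Theta_i$ for the set of rows of node $i$. All parameters are positive.

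The parameters $\theta$ determine a joint distribution $p_\theta$. The set of these distributions is the *model* $M_S$. Two structures are *isomorphic* if they represent the same independence assertions, in which case they have the same model.

A database is a multinomial sample of complete cases. We identify it with its table of counts $n$, and write $e_x$ for the table of the single case $x$. A prior for $S$ determines the probability of a database and the distribution of the next case:

$$m_S(n)=\mathrm E\prod_x p_\theta(x)^{n_x},\qquad q_{S,n}(x)=\frac{m_S(n+e_x)}{m_S(n)}.\tag{1}$$

Let $p_0$ be a positive joint distribution, represented by the user's prior network, and let $N'>0$. Under the *BDe prior* for $S$, the rows are independent and Dirichlet, with exponents

$$N'_{ijk}=N'\,p_0(x_i=k,\Pi_i=j).\tag{2}$$

Under this prior, $m_S$ is the likelihood term of the BDe metric.

We take densities with respect to the measure $\nu(d\theta)=d\theta/\prod_k\theta_k$ on each row, and write $\Lambda_S$ for the logarithm of the prior density. This convention removes Jacobians. Suppose that a table $p_{kl}=t_k\alpha_k(l)$ with $r$ columns is split into a marginal and conditionals. Then $dp=\prod_k t_k^{r-1}\,dt\,d\alpha$, and hence

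$$\nu(dp)=\nu(dt)\prod_k\nu(d\alpha_k).\tag{3}$$

To *scale* an entry of a probability vector is to multiply it by $e^s$ and renormalize. In log-ratio coordinates, scaling is a translation and $\nu$ is Lebesgue measure.

An *initial clique* of $S$ is a nonempty set $K$ of pairwise adjacent nodes that have no parents outside $K$. We identify the parameters of these nodes with the joint distribution of $K$. Reordering the nodes of $K$ changes neither the adjacencies nor the v-structures, so it produces an isomorphic structure (Verma and Pearl, 1990).

## 3 Justifications of the BDe Metric: Previous Work

Spiegelhalter and Lauritzen (1990) distinguished *global* independence, among the sets $\Theta_i$, from *local* independence, among the rows of one node. They showed that complete cases preserve both. Global independence implies closure, because the posterior mean of a product of independent factors is the product of their posterior means.

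Geiger and Heckerman (1997) proved that global and local independence in equivalent complete structures force a Dirichlet prior. Járai (1998) and Bobecka and Wesołowski (2009) relaxed the regularity conditions. Massam and Wesołowski (2016) treated restricted families of structures, and Geiger and Heckerman (2002) treated Gaussian networks.

The closest result is that of Rusakov and Geiger (2001), who derived the form of the priors that satisfy global independence alone. Our Lemma 4 belongs to this line of work. All of these results take parameter independence as a hypothesis, and our main task is to derive it.

Guo et al. (2023) characterize global independence by conditional independencies that link *different* cases of an exchangeable sequence. Closure concerns only the variables of a *single* next case, and for any one structure it can be much weaker than global independence.

Komaki (1996) showed that, asymptotically, a Bayesian predictive distribution leaves a parametric model by an amount governed by the curvature of the model. Lemma 5 is a form of this observation that requires no smoothness of the prior.

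## 4 Closure and the Main Result

Let $U$ be the domain of interest, and let $U^+$ consist of $U$ and five further variables. We make four assumptions about the priors for the structures on $U^+$.

**Assumption 1** *The prior for every structure has a positive continuous density on the open parameter space.*

No condition is placed on the density near the boundary.

**Assumption 2 (Event Equivalence)** *Isomorphic structures give the same law to $p_\theta$.*

**Assumption 3 (Parameter Modularity)** *If every node of a set $W$ has the same parents in two structures, then $(\Theta_i)_{i\in W}$ has the same law under both.*

HGC state modularity for one row at a time. Under their assumption of independence, the two forms are equivalent. Without independence, the joint form expresses the same idea: changing the parents of other nodes does not change what the user believes about the parameters of $W$.

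**Assumption 4 (Closure)** *For every structure $S$ and every database $n$, we have $q_{S,n}\in M_S$.*

For example, consider two binary variables with no arc between them. Closure says that their parameters are uncorrelated after every database. For a complete structure, closure says nothing. For the structure $z\to x\to y$, it holds whenever $\Theta_y$ is independent of $(\Theta_z,\Theta_x)$, however strongly $\Theta_z$ and $\Theta_x$ depend on each other.

**Theorem 1** *Suppose that Assumptions 1 through 4 hold on $U^+$. Then there are a number $N'>0$ and a positive distribution $p_0$ on $U$ such that every structure on $U$ has the BDe prior of Equation 2.*

Here, a structure on $U$ is regarded as a structure on $U^+$ in which the other five nodes are isolated. Conversely, the BDe priors on any domain satisfy all four assumptions (Heckerman et al., 1995, and Section 3).

None of Assumptions 2 through 4 can be dropped.

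- The independent uniform rows of Cooper and Herskovits (1992) violate only event equivalence.
- BDe priors in which $N'$ depends on the number of arcs violate only modularity.
- A fixed mixture of BDe priors with two values of $N'$ violates only closure.

## 5 From Closure to Parameter Independence

We proceed in three steps. First, we turn closure into a functional equation for the prior density. Second, we use a v-structure to separate a root from the nodes that are not its children. Third, we reverse arcs to separate an initial clique from everything else.

### The functional equation

Partition the variables into sets $A$, $C$, and $B$, such that each family of $S$ lies within $A\cup C$ or within $B\cup C$. Let $u$ and $v$ be positive distributions on $A\cup C$ and $B\cup C$ with the same marginal on $C$. Reading each row as a conditional distribution of $u$ or $v$, we obtain parameters $\theta(u,v)$. Write $\Lambda(u,v)=\Lambda_S(\theta(u,v))$. The *slice* $c$ of a table consists of its cells with $C=c$.

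**Lemma 1** *If $u,u'$ agree outside slice $c$, and $v,v'$ agree outside slice $c$, then*

$$\Lambda(u,v)+\Lambda(u',v')=\Lambda(u,v')+\Lambda(u',v).\tag{4}$$

**Proof.** The quantity $\log m_S(n)$ depends only on the margins $a$ and $b$ of $n$ on $A\cup C$ and $B\cup C$. Call it $f(a,b)$. Any two nonnegative integer tables with the same margin on $C$ arise from some database.

Every member of $M_S$ makes $A$ and $B$ independent given $C$. By closure, so does $q_{S,n}$. Let $\xi,\xi'$ be cells of $A\cup C$, and let $\eta,\eta'$ be cells of $B\cup C$, all in slice $c$. Equation 1 gives

$$f(a+e_\xi,b+e_\eta)+f(a+e_{\xi'},b+e_{\eta'})=f(a+e_\xi,b+e_{\eta'})+f(a+e_{\xi'},b+e_\eta).$$

This is Equation 4 for $f$, in the case where each table changes by moving one count within the slice. Summing over a grid of such moves, we obtain Equation 4 for $f$ under arbitrary rearrangements of the counts in the slice.

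The uniform prior is also closed. Let $m^0$ be its marginal likelihood. By subtraction, the same identity holds for $\log(m_S/m^0)$.

Now take $u$ and $v$ rational, and let $n$ have margins $(Nu,Nv)$. Up to a constant factor, $m_S(n)/m^0(n)$ is the mean of the Lebesgue density $\rho$ of our prior under the posterior of the uniform prior. As $N\to\infty$, that posterior density tends to zero uniformly outside every neighborhood of $\theta(u,v)$. Because $\rho$ is continuous and integrable, the mean tends to $\rho(\theta(u,v))$.

Thus $\log\rho$ satisfies Equation 4 for rational tables, and by continuity for all tables. Finally, $\Lambda_S-\log\rho=\sum\log\theta_{ijk}$ is a function of $u$ plus a function of $v$. ∎

This is our only use of closure in the proof of Theorem 1.

Taking $C=\emptyset$, we see that the parameters of an isolated node are independent of all others. Consequently, a structure on any subset of $U^+$ has a prior with a positive continuous density, obtained by removing the factors of the isolated nodes. Lemma 1 and Assumptions 2 and 3 carry over to these priors. We write $S[W]$ for the structure that $S$ induces on $W$.

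By Equation 3 and event equivalence, $\Lambda_S$ is unchanged when we reorder an initial clique, provided we regard it as a function of the joint distribution of the clique and the remaining parameters.

### Roots

**Lemma 2** *Let $H$ be a structure on a set that omits two variables $w,w'$. Let $z$ be a root whose set of children is $K$, and suppose that $K\cup\{z\}$ is an initial clique. Write $\tau$, $\beta$, and $o$ for the parameters of $z$, of $K$, and of the remaining nodes. Then*

$$g(o\mid\tau,\beta)=\exp\left(\Lambda_H(\tau,\beta,o)-\Lambda_{H[K\cup\{z\}]}(\tau,\beta)\right)$$

*does not depend on $\tau$.*

By modularity, $g$ is a continuous version of the conditional density of $o$. For example, in $z\to x\to y$, the lemma says that $\Theta_z$ and $\Theta_y$ are independent given $\Theta_x$.

**Proof.** Form $H_1$ by adding $w\to z\leftarrow w'$ to $H$. Form $H_2$ by also adding $w\to w'$. Lemma 1 applies to both structures, with $A=\{w,w'\}$ and $C=\{z\}$.

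For either structure, let $\eta(u)$ be the parameters of $w,w',z$ read from a positive distribution $u$ on these three variables. Fix $\beta,o,o'$, and put

$$D(u)=\Lambda(\eta(u),\beta,o')-\Lambda(\eta(u),\beta,o).$$

*Step 1: in both structures, $D(u)$ depends only on the $z$-marginal $\tau$ of $u$.* Let $O$ be the set of remaining nodes of $H$. None of them has $z$ as a parent. The distribution defined by $(\tau,\beta,o)$ therefore has the form

$$v=v(x_z,x_K)\,p_o(x_O\mid x_K).$$

For a state $c$ of $z$, define

$$v'=v+\mathbf 1[x_z=c]\;v(x_K)\left(p_{o'}(x_O\mid x_K)-p_o(x_O\mid x_K)\right).$$

This table agrees with $v$ outside slice $c$. Its marginal on $K\cup\{z\}$ is that of $v$, and its marginal on $K\cup O$ is $v(x_K)p_{o'}(x_O\mid x_K)$. Thus the parameters read from $v'$ are $(\beta,o')$.

If $o'$ is close to $o$, then $v'$ is positive. Lemma 1 then gives $D(u)=D(u')$ whenever $u$ and $u'$ agree outside slice $c$. For general $o'$, we divide the segment from $o$ to $o'$ into short steps and add the resulting identities. Changing the slices one at a time proves the claim.

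*Step 2: in $H_1$, $D$ is constant.* Let $\chi(x_w,x_{w'})$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on a two-by-two block, and zero elsewhere. Fix $\tau$ and a small vector $h$ whose entries sum to zero. Give $z$ the conditional distribution $\tau+\chi(x_w,x_{w'})h$.

Let $u$ combine this conditional with the uniform distribution on $(w,w')$. Let $u'$ combine it with the uniform distribution plus $\epsilon\chi$, for a fixed small $\epsilon>0$. The marginals of $w$ and of $w'$ are the same in both tables. Because $H_1$ has no arc between $w$ and $w'$, we have $\eta(u)=\eta(u')$, and so $D(u)=D(u')$.

The $z$-marginals of the two tables, however, are $\tau$ and $\tau+4\epsilon h$. By Step 1, $D$ is a locally constant function of $\tau$, and hence is constant.

*Step 3: comparison.* By Step 2, the conditional density of $o$ given all other parameters of $H_1$ is a function $g_1(o\mid\beta)$.

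By Step 1, the corresponding density in $H_2$ depends on the other parameters only through $(\tau,\beta)$. The set $\{w,w',z\}$ is an initial clique of $H_2$, so we may reorder it with $z$ first. Modularity then shows that $(\tau,\beta,o)$ has the same law under $H_2$ as under $H$. The conditional density in $H_2$ is therefore $g(o\mid\tau,\beta)$.

Let $\zeta$ be the rows of $z$ given $(w,w')$. By modularity, $(\zeta,\beta,o)$ has the same law under $H_1$ and $H_2$. Hence, for almost every $(\zeta,\beta,o)$,

$$g_1(o\mid\beta)=\mathrm E_{H_2}\left[g(o\mid\tau,\beta)\mid\zeta,\beta\right],\tag{5}$$

where the expectation is over $\tau$.

Fix $(\beta,o)$ such that Equation 5 holds for almost every $\zeta$. Along such values of $\zeta$, let all rows tend to a common limit $\tau_0$. Because $\tau$ is a convex combination of these rows and $g$ is continuous, we obtain $g_1(o\mid\beta)=g(o\mid\tau_0,\beta)$. This holds for every $\tau_0$ and almost every $(\beta,o)$. Continuity of $g$ completes the proof. ∎

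### Initial cliques

**Lemma 3** *Let $S$ be a structure on a set that omits four variables. Let $K$ be an initial clique that does not contain every node of $S$. Then the joint distribution $t$ of $K$ is independent of the parameters $\omega$ of the other nodes.*

**Proof.** Call the omitted variables $y,z,w,w'$. Add $y$ and $z$ to $S$, each with parent set $K$. Denote their rows by $\alpha_k$ and $\gamma_k$, where $k$ ranges over the instances of $K$. Let $\Lambda(t,\alpha,\gamma,\omega)$ be the log density of this structure, and let $\Lambda_0(t,\alpha,\gamma)$ be that of its restriction to $K\cup\{y,z\}$. Put $R=\Lambda-\Lambda_0$. By modularity,

$$\int e^{R}\,\nu(d\omega)=1\quad\text{for almost every }(t,\alpha,\gamma).\tag{6}$$

*Step 1: three differential equations.* Fix one state of $y$ and one state of $z$, and let $a_k$ and $c_k$ be the corresponding entries of $\alpha_k$ and $\gamma_k$. Let $T_k$, $A_k$, and $\Gamma_k$ denote differentiation along the scaling of $t_k$, $a_k$, and $c_k$. These operators commute, and

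$$A_ka_k=a_k(1-a_k),\qquad \Gamma_kc_k=c_k(1-c_k).$$

All derivatives are taken in the sense of distributions.

Apply Lemma 1 with $A=\{y\}$ and $C=K$, changing only the rows $\alpha_j$ and $\gamma_j$. Doing so for both $\Lambda$ and $\Lambda_0$, we get

$$A_j\Gamma_jR=0\quad\text{for every }j.\tag{7}$$

Next, reorder the initial clique $K\cup\{z\}$ with $z$ first. By Lemma 2, each of $\Lambda$ and $\Lambda_0$ differs from the log density of this clique by a function that does not depend on the marginal of $z$. Hence $R$ is unchanged when we alter that marginal while holding fixed $\alpha$, $\omega$, and the conditional of $K$ given $z$.

Scale the chosen state of $z$ in its marginal. This operation scales every $c_k$, and multiplies $t_k$ by $1+(e^s-1)c_k$ before normalization. Its generator is the operator $Z$ below. The same argument applies to $y$, so

$$ZR=YR=0,\qquad Z=\sum_k(c_kT_k+\Gamma_k),\qquad Y=\sum_k(a_kT_k+A_k).\tag{8}$$

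*Step 2: $R$ does not depend on $t$.* Apply $\Gamma_jA_j$ to $ZR=0$. We obtain

$$Z\,\Gamma_jA_jR+c_j(1-c_j)\,T_jA_jR=0.$$

By Equation 7, it follows that $T_jA_jR=0$. Now apply $A_jT_j$ to $YR=0$. We obtain

$$Y\,A_jT_jR+a_j(1-a_j)\,T_j^2R=0,$$

and therefore $T_j^2R=0$.

Because $R$ is continuous, it is affine along every line obtained by scaling $t_j$. On such a line, write $R=r_0(\omega)+s\,r_1(\omega)$. For almost every line, Equation 6 gives

$$\int e^{r_0+sr_1}\,\nu(d\omega)=1\quad\text{for almost every }s.$$

Strict convexity of the exponential forces $r_1=0$ almost everywhere. By continuity, $R$ is invariant under the scaling of every $t_j$. Thus $R$ does not depend on $t$.

*Step 3: $t$ separates from $\Lambda_0$.* Choose a node $z'$ of $S$ outside $K$. Consider the structure consisting of the clique $K$ and three mutually nonadjacent nodes $y,z,z'$, each with parent set $K$. Let $\Lambda_*$ be its log density, and let $\gamma'$ be the rows of $z'$.

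Steps 1 and 2 apply to this structure with $\omega=\gamma'$. For any $t$ and $t'$, they give

$$\Lambda_*(t',\alpha,\gamma,\gamma')-\Lambda_*(t,\alpha,\gamma,\gamma')=\Lambda_0(t',\alpha,\gamma)-\Lambda_0(t,\alpha,\gamma).$$

So the left side does not depend on $\gamma'$. Exchanging the roles of $y,z,z'$, we find that it depends on neither $\alpha$ nor $\gamma$. Hence $\Lambda_0$ is a function of $t$ plus a function of $(\alpha,\gamma)$.

By Step 2, $\Lambda=\Lambda_0+R$ is then a function of $t$ plus a function of $(\alpha,\gamma,\omega)$. Thus $t$ and $\omega$ are independent. By modularity, they are also independent under $S$. ∎

**Proposition 1 (Global Independence)** *Under every structure on $U$, the sets $\Theta_i$ are mutually independent.*

**Proof.** Number the nodes $1,\dots,d$ in an order consistent with the structure, and fix $i<d$. Keep the parents of nodes $i,\dots,d$. Change the parents of the earlier nodes so that the nodes of $\Pi_i$ are pairwise adjacent and have no parents outside $\Pi_i$, and so that all other earlier nodes are roots.

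In the new structure, $\Pi_i\cup\{i\}$ is an initial clique. By Lemma 3, $\Theta_i$ is independent of $(\Theta_{i+1},\dots,\Theta_d)$. By modularity, this also holds in the original structure. Since $i$ was arbitrary, the result follows. ∎

## 6 The Prior Network and the BDe Metric

It remains to identify the prior. With global independence in hand, the next lemma is essentially the situation studied by Geiger and Heckerman (1997) and Rusakov and Geiger (2001). We include a short proof that needs only continuity.

**Lemma 4** *Under a complete structure on $U$, the joint distribution $t$ of $U$ is Dirichlet.*

**Proof.** Let $y$ be one of the five further variables, and consider a complete structure on $U\cup\{y\}$. Write its joint distribution as a matrix $p$, with rows indexed by the instances of $U$ and columns indexed by the states of $y$. Let $t$ and $s$ be the two marginals. Let $\alpha$ and $\beta$ be the conditionals given $U$ and given $y$, respectively.

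Four variables remain unused, so we can apply Lemma 3 with $K=U$ and with $K=\{y\}$. This gives

$$\Lambda(p)=f(t)+g(\alpha)=\tilde f(s)+\tilde g(\beta),$$

where all four functions are continuous.

Let $T_k$ and $Y_l$ denote differentiation along the scaling of row $k$ and of column $l$ of $p$. These operators commute. The first leaves $\alpha$ fixed and the second leaves $\beta$ fixed. On functions of $t$, the operator $Y_l$ acts as $\sum_{k'}(p_{k'l}/t_{k'})T_{k'}$, and symmetrically for $T_k$ on functions of $s$. Computing $T_kY_l\Lambda$ in both orders, we obtain the matrix identity

$$M(t)\,p=p\,\tilde M(s),\qquad M_{kk'}=\frac{T_kT_{k'}f}{t_{k'}},\qquad \tilde M_{l'l}=\frac{Y_{l'}Y_l\tilde f}{s_{l'}}.\tag{9}$$

Let $a$ and $b$ be nonzero vectors whose entries sum to zero. Moving $p$ in the direction $ab^{\mathsf T}$ leaves $t$ and $s$ unchanged. Differentiating Equation 9 in this direction gives

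$$M(t)\,a\,b^{\mathsf T}=a\,b^{\mathsf T}\tilde M(s).$$

The left side depends only on $t$, the right side depends only on $s$, and $(t,s)$ ranges over a product of simplices. Both sides are therefore constant. This argument is valid for distributions, because $p\mapsto(t,s)$ is a surjective submersion.

Fixing $b$, we conclude that there is a constant $N'$ such that $Ma=-N'a$ for every $a$ with zero sum. Also, $Mt=0$, because $\sum_kT_k=0$. Hence $Me_{k'}=-N'(e_{k'}-t)$. Equivalently,

$$T_{k'}T_kf=-N'(\delta_{kk'}t_k-t_kt_{k'})=-N'\,T_{k'}t_k.$$

Thus $T_kf=N'_k-N't_k$ for some constants $N'_k$. Summing over $k$ gives $\sum_kN'_k=N'$. It follows that

$$f(t)=\sum_kN'_k\log t_k+\text{constant}.$$

Because $e^f$ is integrable with respect to $\nu$, every $N'_k$ is positive. ∎

**Proof of Theorem 1.** Let $p_0(k)=N'_k/N'$. Take any structure on $U$ and any node $i$. Choose a complete structure on $U$ whose ordering begins with $\Pi_i$, followed by $i$. By Lemma 4 and Equation 3, the rows of $\Theta_i$ in this complete structure are independent and Dirichlet, with the exponents of Equation 2. By modularity, $\Theta_i$ has the same law in the given structure. Proposition 1 completes the proof. ∎

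If variables can always be added to the domain, we obtain an exact characterization.

**Corollary 1** *Consider a countably infinite collection of variables, with a prior for every structure on every finite subset. Assumptions 1 through 4 hold, with modularity applied across subsets, if and only if these are the BDe priors of a single $N'>0$ and a single distribution $p_0$ with positive finite marginals.*

**Proof.** Apply Theorem 1 to each finite subset. Marginalizing a Dirichlet table preserves $N'$ and marginalizes $p_0$. By modularity, the values of $N'$ therefore agree and the distributions $p_0$ are consistent. Kolmogorov's theorem gives a single $p_0$. The converse was noted in Section 4. ∎

HGC list the Dirichlet assumption among those that might be given up in order to allow a different equivalent sample size for each variable. Theorem 1 shows that giving it up does not help, even if we give up parameter independence as well. Under Assumptions 1 through 3, a user who departs from the BDe priors on $U$ will, for some structure on $U^+$ and some database, hold beliefs that no network with that structure represents.

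## 7 Undirected Models

HGC prefer directed models because users find them easier to construct. Closure supplies a mathematical reason.

Let $\Delta$ be a collection of subsets of $U$ that contains every singleton and is closed under taking subsets. Let $L$ be the linear span of the functions of $x_A$, for $A\in\Delta$. The *hierarchical log-linear model* $M_\Delta$ consists of the positive distributions $p$ with $\log p\in L$.

When $\Delta$ consists of the complete subsets of an undirected graph, $M_\Delta$ is an undirected graphical model. If that graph is chordal, we call $\Delta$ *decomposable*. In that case $M_\Delta=M_S$ for some structure $S$ (Lauritzen, 1996).

As before, a prior on $M_\Delta$ is closed if the distribution of the next case lies in $M_\Delta$ after every database.

**Theorem 2** *The following statements are equivalent.*

1. *$M_\Delta$ has a closed prior that gives positive probability to every nonempty open subset of $M_\Delta$.*
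2. *$\Delta$ is decomposable.*
3. *$M_\Delta$ is the model of a Bayesian-network structure.*

This theorem requires no density, no modularity, and no further variables.

For $p\in M_\Delta$, choose a basis $g_1,g_2,\dots$ of $L$ that is orthonormal under $p$, and define

$$\kappa_p(x)=\sum_a g_a(x)^2=\max\{g(x)^2: g\in L,\ \mathrm E_p\,g^2=1\}.\tag{10}$$

**Lemma 5** *If statement 1 holds, then $\kappa_p\in L$ for every $p\in M_\Delta$.*

**Proof.** Let $c$ be an integer vector with $\sum_xc_xg(x)=0$ for all $g\in L$. Such vectors span the orthogonal complement of $L$, and they satisfy $\sum_xc_x=0$. Put $f(n)=\log m(n)$. Closure, and the fact that the prior is concentrated on $M_\Delta$, give

$$\sum_xc_xf(n+e_x)=0,\qquad f(n+c)=f(n),\tag{11}$$

whenever the tables involved are nonnegative.

For positive tables $u$, let $F(u)=\max_{p\in M_\Delta}\sum_xu_x\log p(x)$. We have $f(n)\le F(n)$. Integrating over a small neighborhood of the maximizer gives a matching lower bound. Hence $f(n)/N=F(n/N)+o(1)$, uniformly for $n/N$ in any compact set of positive tables.

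Let $\psi$ be a smooth function with compact support in the positive tables. By Equation 11 and a change of summation index,

$$\sum_nf(n)\left[\sum_xc_x\,\psi\!\left(\frac{n-e_x}{N}\right)+\frac12\psi\!\left(\frac{n+c}{N}\right)-\frac12\psi\!\left(\frac{n-c}{N}\right)\right]=0.$$

By Taylor expansion, the bracket equals

$$\frac1{2N^2}\sum_xc_x\,\partial_x^2\psi(n/N)+O(N^{-3}).$$

Let $r$ be the number of cells. Multiplying by $N^{1-r}$ and letting $N\to\infty$, we obtain

$$\int F\,\sum_xc_x\,\partial_x^2\psi\;du=0.\tag{12}$$

To differentiate $F$, write $|u|=\sum_xu_x$, and note that

$$F(u)+|u|\log|u|-|u|=\max_{\ell\in L}\sum_x\left(u_x\ell_x-e^{\ell_x}\right).$$

The maximizer $\ell(u)$ is determined by the equations $\sum_xg(x)(u_x-e^{\ell_x})=0$ for $g\in L$. By the implicit function theorem it is smooth, and it is the gradient of the right side.

Differentiating these equations at $u=p\in M_\Delta$ gives $\partial_x\ell=\sum_ag_a(x)g_a$. Thus $\partial_x^2F(p)=\kappa_p(x)-1$. Equation 12 now gives $\sum_xc_x\kappa_p(x)=0$ for every $c$, as required. ∎

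**Proof of Theorem 2.** Statement 2 implies statement 3, as noted above. Statement 3 implies statement 1, by the use of a BDe prior. Suppose that statement 1 holds and that $\Delta$ is not decomposable.

Consider the graph whose edges are the pairs in $\Delta$. Either some complete subset of this graph is missing from $\Delta$, or the graph has a chordless cycle of length at least four. In the first case, take a minimal missing complete subset. In either case, we find a set $W$ of $k$ variables on which $\Delta$ restricts to one of the following:

- (a) all proper subsets of $W$, with $k\ge3$;
- (b) a cycle, with $k\ge4$.

*Reduction to binary variables on $W$.* Keep two states of each variable in $W$, and one state of every other variable. Let $L'$ be the restriction of $L$ to the cells that remain. It is the space of the binary model (a) or (b).

Let $\pi$ be a coordinatewise retraction onto these cells, and let $d(x)$ be the number of discarded states in $x$. For $p'$ in the binary model, the distribution $p_\epsilon(x)\propto p'(\pi x)\,\epsilon^{d(x)}$ lies in $M_\Delta$.

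On the remaining cells, $\kappa_{p_\epsilon}\to\kappa_{p'}$ as $\epsilon\to0$. For the lower bound, extend a maximizer of Equation 10 from $L'$ to $L$. For the upper bound, use $\mathrm E_{p_\epsilon}g^2\ge(1-o(1))\,\mathrm E_{p'}g^2$, which holds uniformly in $g$. By Lemma 5, $\kappa_{p'}\in L'$. We now contradict this conclusion in each case.

*Case (a).* Let $\chi(x)=\pm1$ be the parity of a cell. The space $L'$ consists of the functions $g$ with $\sum\chi g=0$. Put $v=1/p'$. Under $p'$, the orthogonal complement of $L'$ is spanned by $\chi v$, so

$$\kappa_{p'}=v-\frac{v^2}{\sum v}.$$

The condition $\kappa_{p'}\in L'$ becomes $(\sum\chi v)(\sum v)=\sum\chi v^2$. Equivalently, the sum of $v(x)v(x')$ over pairs of distinct even cells equals the corresponding sum over odd cells.

Let $v$ be proportional to $2$ and $1/2$ on two even cells, and to $1$ elsewhere. Then $\sum\chi\log v=0$, so $p'$ is in the model. Before normalization, the two sums differ by $(2^{k-1}-2)/2$, which is positive.

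*Case (b).* Code the states as $x_i=\pm1$, and put $s_i=x_ix_{i+1}$, with indices taken modulo $k$. Then $L'$ is spanned by $1$, the $x_i$, and the $s_i$. Take $p'\propto\prod_i(1+\tau s_i)$ with $0<\tau<1$. Expanding the product gives, for $i\ne j$,

$$\mathrm E\,s_i=\frac{\tau+\tau^{k-1}}{1+\tau^k},\qquad \mathrm E\,s_is_j=\frac{\tau^2+\tau^{k-2}}{1+\tau^k},$$

and hence

$$\mathrm{Cov}(s_i,s_j)=\frac{\tau^{k-2}(1-\tau^2)^2}{(1+\tau^k)^2}>0.$$

The covariance matrix $\Sigma$ of $s$ is positive definite, with equal diagonal entries and equal positive off-diagonal entries. The off-diagonal entries of $\Sigma^{-1}$ are therefore equal and nonzero.

By the symmetry $x\mapsto-x$, each $x_i$ is orthogonal to $1$ and to every $s_j$. Thus

$$\kappa_{p'}=1+x^{\mathsf T}(\mathrm E\,xx^{\mathsf T})^{-1}x+(s-\mathrm Es)^{\mathsf T}\Sigma^{-1}(s-\mathrm Es).$$

The monomial $x_1x_2x_3x_4$ arises only from $s_1s_3$ and, when $k=4$, from $s_2s_4$ with the same coefficient. Its coefficient is therefore nonzero, and $\kappa_{p'}\notin L'$. ∎

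## 8 Limitations

Theorem 1 needs some variables beyond $U$. To see why, take the construction of Geiger and Heckerman (1997) and Rusakov and Geiger (2001): multiply a Dirichlet density by a bounded, positive, continuous function of the highest-order log-linear interaction. In every ordering, this interaction is a function of the parameters of the last node, so global independence survives. The resulting modular priors satisfy Assumptions 1 through 4 on $U$ itself, and are in general not Dirichlet. We do not know whether fewer than five further variables suffice.

The proof also uses continuous positive densities and the joint form of modularity. We make no claim about singular priors, or about systems of priors that are modular only one row at a time.

Finally, Theorem 2 does not extend to all models defined by independence assertions. Suppose that $x$ is independent of $(z,w)$, and that $w$ is independent of $(x,y)$. No directed acyclic graph on these four variables represents exactly these assertions. The distributions in this model have the form $p(x)p(w)p(y,z\mid x,w)$, where the last factor ranges over a convex set. Independent priors on the three factors are therefore closed. We leave open the classification of all independence models that admit closed priors.

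## References

Bobecka, K. and Wesołowski, J. (2009). Moments method approach to characterizations of Dirichlet tables through neutralities. *Publicationes Mathematicae Debrecen*, 74.

Cooper, G. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9.

Geiger, D. and Heckerman, D. (1997). A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics*, 25.

Geiger, D. and Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30.

Guo, S., Tóth, V., Schölkopf, B., and Huszár, F. (2023). Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*. arXiv:2203.15756.

Heckerman, D., Geiger, D., and Chickering, D. (1994). Learning Bayesian networks: The combination of knowledge and statistical data. *Uncertainty in Artificial Intelligence*. Extended version (1995) in *Machine Learning*, 20.

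Járai, A. (1998). Regularity property of the functional equation of the Dirichlet distribution. *Aequationes Mathematicae*, 56.

Komaki, F. (1996). On asymptotic properties of predictive distributions. *Biometrika*, 83.

Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

Massam, H. and Wesołowski, J. (2016). A new prior for discrete DAG models with a restricted set of directions. *Annals of Statistics*, 44. arXiv:1412.0972.

Rusakov, D. and Geiger, D. (2001). On parameter priors for discrete DAG models. *Eighth International Workshop on Artificial Intelligence and Statistics*, 259–264.

Spiegelhalter, D. and Lauritzen, S. (1990). Sequential updating of conditional probabilities on directed graphical structures. *Networks*, 20.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence*.
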